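# Elementary Proofs of Two Conditions for Network Identifiability with Partial Excitation and Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of two results of Cheng, Shi, Lestas and Van den Hof, for the set of all proper and stable network models on a given graph. The first says that, in an identifiable network, eliminating dependent entries from the input-output transfer matrix leaves at least as many nonconstant entries as there are edges. We prove it by solving one linear system and following the resulting vector field. The second characterises identifiable circular networks, and we derive it from one formula for the transfer matrix. Both statements, as printed in the 2021 preprint, need a correction. The elimination must delete only dependent entries, which is automatic when it uses minimal submatrices. The criterion for circular networks must include one more family of identifiable patterns.

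## I. Introduction

A dynamic network consists of signals coupled by transfer functions, called modules. It is identifiable if the transfer matrix from its excited vertices to its measured vertices determines all the modules. Rank and path conditions are available when every vertex is measured [2] or every vertex is excited [3], [4].

Bazanella, Gevers and Hendrickx [5] studied the case where both excitation and measurement are partial, and gave sufficient conditions for trees and cycles. For general graphs, Legat and Hendrickx [6] characterised generic local identifiability by the rank of a Jacobian, using the subimmersion theorem. Hansson, Galvão da Mata and Andersen [7] gave an algebraic counterpart based on the fibre dimension theorem. Generic local identifiability does not imply generic global identifiability [8].

Cheng, Shi, Lestas and Van den Hof [1] proposed a counting test. Singular submatrices of the transfer matrix are used to eliminate entries, and their Theorem 1 asserts that at least as many entries as edges survive if the network is identifiable. They use this test to prove their Theorem 2, a criterion for circular networks. Mapurunga, Gevers and Bazanella [9] also characterised identifiable cycles.

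This paper proves both results for the set of all proper and stable models. Neither holds exactly as printed in [1], so we give counterexamples and prove the corrected statements.

- **The counting test.** The argument in [1] rests on two unproved assertions: that the eliminated entries depend on the remaining ones, and that too few nonlinear equations cannot have a unique solution. The first can fail. We prove the test for every elimination in which it holds, and give a rule that guarantees it. We replace the second by the corresponding fact for *linear* equations. No rank theorem or dimension theory is needed.
- **Circular networks.** The proof in [1] uses the counting test, two results of [5], and four cases for recovering a module. Ours needs none of these. It also shows that a circular network is identifiable either at every model or at none.

We credit the corrected criterion for cycles to [9] and claim only the proof given here. All comparisons of statements and proofs with [1] refer to the May 2021 preprint. We have not consulted its journal version or the full text of [9].

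Section II fixes the setting, and Section III recalls the test of [1]. Section IV contains the proofs, and Section V concludes.

*Notation.* $A_{\mathcal U,\mathcal W}$ is the submatrix of $A$ with rows $\mathcal U$ and columns $\mathcal W$. The ring of proper real rational functions of $q$ without poles in $|q|\ge1$ is denoted by $\mathcal S$.

## II. Preliminaries and Problem Setting

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,L\}$ without self-loops. Paths are directed and do not repeat vertices, and a single vertex counts as a path. Paths are *vertex-disjoint* if they share no vertex, endpoints included.

### B. Dynamic Network Model

Fix nonempty sets $\mathcal R,\mathcal C\subseteq\mathcal V$ of excited and measured vertices. Omitting noise, the network is
$$w=G(q)w+Rr,\qquad y=Cw,$$
where $R$ and $C$ select $\mathcal R$ and $\mathcal C$. With $T=(I-G)^{-1}$, the transfer matrix from $r$ to $y$ is $T_{\mathcal C,\mathcal R}$.

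**Assumption 1.** All entries of $G$ and $T$ belong to $\mathcal S$, and $G_{ji}\ne0$ exactly when $(i,j)\in\mathcal E$.

This is the standing assumption of [1]. The model set $\mathcal M$ consists of all matrices $G$ that satisfy it.

**Definition 1.** $\mathcal M$ is *identifiable at* $G\in\mathcal M$ if no other member of $\mathcal M$ has the same $T_{\mathcal C,\mathcal R}$. It is *identifiable* if this holds at every $G\in\mathcal M$.

In [1] the parameter set is left unspecified, and the modules are treated as free unknowns. Our choice of $\mathcal M$ makes this precise. Remark 2 shows that some such convention is needed.

## III. Existing Necessary Conditions

Following [1], replace the modules by indeterminates $x=(x_e)_{e\in\mathcal E}$. In this section and in Sections IV-A and IV-B, $T$ is a matrix over the field $\mathbb R(x)$.

**Definition 2.** A square matrix has *full structural rank* if some permutation of its columns leaves no zero on the diagonal. It is *critical* if it has full structural rank and is singular. A critical matrix is *minimal* if none of its proper submatrices is critical.

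**Algorithm 1** ([1]). Start from $\hat T=T_{\mathcal C,\mathcal R}$. While $\hat T$ has a critical submatrix, choose one and *delete* one of its nonzero entries, that is, replace it by zero.

Let $\hat{\mathscr F}$ be the family of nonconstant entries of $\hat T$, counted by position. Theorem 1 of [1] states that identifiability implies $|\hat{\mathscr F}|\ge|\mathcal E|$ when the algorithm stops. This is false if the choices are unrestricted.

**Example 1.** Let the edges $(1,3),(2,3),(3,4),(5,6)$ carry the modules $a,b,c,d$. Take $\mathcal R=\{1,2,5\}$ and $\mathcal C=\{3,4,6\}$. Then
$$T_{\mathcal C,\mathcal R}=\begin{bmatrix}a&b&0\\ ca&cb&0\\0&0&d\end{bmatrix},$$
so $\mathcal M$ is identifiable. The whole matrix is critical, and the algorithm may delete $d$. The upper left $2\times2$ block is still critical, so one more entry is deleted. Three entries remain, but there are four edges.

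The failure arises because $d$ does not depend on the other entries. The proof in [1] takes such dependence for granted, and we make it explicit.

**Definition 3.** A deletion is *sound* if the deleted entry is a rational expression, with real coefficients, in the entries that remain.

## IV. Main Results

### A. A Necessary Condition for Network Identifiability

We first show that sound deletions are easy to find, using the classical fact that a singular matrix has an adjugate of rank at most one.

**Lemma 1.** *Every deletion from a minimal critical matrix $A$ is sound.*

*Proof.* Permute the columns so that the diagonal of $A$ has no zero. Removing row $i$ and column $i$ leaves a matrix of full structural rank, which is nonsingular by minimality. Hence $B=\operatorname{adj}A$ has no zero on its diagonal. Since $A$ is singular, $B$ has rank one, so
$$B_{ij}B_{ji}=B_{ii}B_{jj}\neq0\qquad\text{for all } i,j.$$
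Thus every cofactor of $A$ is nonzero. The equation $\det A=0$ is affine in each entry, with its cofactor as coefficient, and can therefore be solved for that entry. ∎

Every critical submatrix contains a minimal one. So whichever submatrix Algorithm 1 selects, it offers a sound deletion, and insisting on soundness never stops the algorithm early.

**Theorem 1.** *Let $\hat T$ be obtained from $T_{\mathcal C,\mathcal R}$ by any sequence of sound deletions. If $\mathcal M$ is identifiable, then*
$$|\hat{\mathscr F}|\ge|\mathcal E|.$$
*In particular, this holds for every run of Algorithm 1 that chooses minimal critical submatrices, whichever entries it deletes from them.*

*Proof.* Suppose that $|\hat{\mathscr F}|<|\mathcal E|$. The homogeneous linear system
$$Df:=\sum_{e\in\mathcal E}v_e\frac{\partial f}{\partial x_e}=0,\qquad f\in\hat{\mathscr F},$$
has more unknowns $v_e$ than equations. It therefore has a nonzero solution $v$ over $\mathbb R(x)$, which is polynomial after clearing denominators.

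By the sum, product and quotient rules, the functions annihilated by $D$ form a field containing $\mathbb R$. This field contains the entries of $\hat T$. Undoing the sound deletions one at a time gives $DT_{\mathcal C,\mathcal R}=0$.

Each point of the cube $U=(0,1/L)^{\mathcal E}$ defines a model in $\mathcal M$ with constant modules, because the row sums of $G$ are less than one. Choose $x^0\in U$ with $v(x^0)\ne0$, and solve $\dot x=v(x)$ with $x(0)=x^0$. For small $s>0$ we have $x(s)\in U$, $x(s)\neq x^0$, and
$$\frac{d}{ds}\,T_{\mathcal C,\mathcal R}(x(s))=(DT_{\mathcal C,\mathcal R})(x(s))=0 .$$
So distinct models have the same $T_{\mathcal C,\mathcal R}$, and $\mathcal M$ is not identifiable. The last assertion of the theorem follows from Lemma 1. ∎

**Remark 1.** Detecting non-identifiability through the kernel of a Jacobian is standard, and was developed for networks in [6]. That work uses the constant rank of the Jacobian near a generic point. For a necessary condition, one polynomial vector field in the kernel is enough.

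**Remark 2.** The proof applies to any model set that contains a nonempty open set of models with constant modules. The theorem does not hold for arbitrary parametrisations. For instance, put $aq^{-1},bq^{-1},cq^{-1}$, with nonzero real $a,b,c$, on the edges $(1,2),(2,3),(1,3)$. With $\mathcal R=\{1\}$ and $\mathcal C=\{2,3\}$, the two entries $aq^{-1}$ and $cq^{-1}+abq^{-2}$ determine all three modules. Theorem 1 makes no claim about model sets restricted to strictly proper modules.

### B. A Graph-Based Condition

The graphical test of [1] follows from the same two results. Here we use one published fact, the generic rank theorem [10], [3]: the rank of $T_{\bar{\mathcal C},\bar{\mathcal R}}$ over $\mathbb R(x)$ is the maximum number of vertex-disjoint paths from $\bar{\mathcal R}$ to $\bar{\mathcal C}$.

Let $\mathcal B$ be the bipartite graph joining $i\in\mathcal R$ to $j\in\mathcal C$ whenever $\mathcal G$ has a path from $i$ to $j$. Its edge set $\mathcal E_b$ indexes the nonzero entries of $T_{\mathcal C,\mathcal R}$. A $k\times k$ submatrix $T_{\bar{\mathcal C},\bar{\mathcal R}}$ is thus critical exactly when the pair $(\bar{\mathcal R},\bar{\mathcal C})$ has a perfect matching in $\mathcal B$ but is not joined by $k$ vertex-disjoint paths in $\mathcal G$. We call the pair critical, or minimal critical, when its submatrix is. These terms always refer to the original graphs.

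**Algorithm 2.** Start with all edges of $\mathcal B$ unmarked, and visit the minimal critical pairs in any order. Whenever a pair spans an unmarked edge, mark all the edges it spans and remove one of them.

The version in [1] visits all critical pairs in order of size. In Example 1 it removes one edge for the $2\times2$ block and another for the whole matrix, and so wrongly rejects the network. Restricting it to minimal pairs repairs this.

**Corollary 1.** *If $\mathcal M$ is identifiable, then Algorithm 2 leaves at least $|\mathcal E|$ edges.*

*Proof.* Let $A_1,\dots,A_m$ be the submatrices that trigger a removal, in order. In each $A_t$ choose a position $a_t$ whose edge was unmarked at that step. Then $a_t$ lies in none of $A_1,\dots,A_{t-1}$.

Delete the entries at $a_m,a_{m-1},\dots,a_1$ from $T_{\mathcal C,\mathcal R}$, in this order. When $a_t$ is deleted, $A_t$ is still intact, so the deletion is sound by Lemma 1. Theorem 1 gives $|\mathcal E_b|-m\ge|\mathcal E|$, and Algorithm 2 removes at most $m$ edges. ∎

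### C. Identifiability of Circular Networks

This subsection is independent of the previous two. Let $L\ge2$, and let the edges be $(u,u+1)$, with indices modulo $L$. Write
$$g_u=G_{u+1,u},\qquad \phi=g_1\cdots g_L,\qquad p_j=g_1\cdots g_{j-1},\qquad p_1=1.$$

Let $P_{ji}$ be the product of the modules on the path from $i$ to $j$, with $P_{ii}=1$. The difference $P_{ji}-g_{j-1}P_{j-1,i}$ is $0$ for $j\ne i$ and $1-\phi$ for $j=i$. Hence $(I-G)P=(1-\phi)I$, which gives the known formula [3]
$$T_{ji}=\frac{P_{ji}}{1-\phi}=\frac{\phi^{[j<i]}}{1-\phi}\cdot\frac{p_j}{p_i}.\tag{1}$$
Here $[j<i]$ is $1$ if $j<i$ and $0$ otherwise. In particular, nonzero modules in $\mathcal S$ define a member of $\mathcal M$ exactly when $(1-\phi)^{-1}\in\mathcal S$.

**Theorem 2.** *The model set $\mathcal M$ of a circular network is identifiable if and only if $\mathcal R\cup\mathcal C=\mathcal V$ and at least one of the following holds:*

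1. *$\mathcal R\cap\mathcal C\neq\emptyset$;*
2. *at least two edges lead from $\mathcal R$ to $\mathcal C$.*

*Otherwise, $\mathcal M$ is identifiable at no model.*

*Proof. Sufficiency.* We first recover $\phi$. If condition 1 holds, label a common vertex $1$, so that $T_{11}=1/(1-\phi)$ is known. If it fails, label the two edges $(1,2)$ and $(k,k+1)$. Since $\mathcal R$ and $\mathcal C$ are disjoint, $2<k<L$, and (1) gives
$$\phi=\frac{T_{2,k}\,T_{k+1,1}}{T_{2,1}\,T_{k+1,k}}.$$

By (1), we now know $p_j/p_i$ for all $j\in\mathcal C$ and $i\in\mathcal R$. Taking $i=1$ gives $p_j$ on $\mathcal C$, and then any one $j\in\mathcal C$ gives $p_i$ on $\mathcal R$. These sets cover $\mathcal V$, so we obtain $g_u=p_{u+1}/p_u$ for $u<L$, and $g_L=\phi/p_L$.

*Necessity.* Fix any $G\in\mathcal M$. If some vertex $u$ lies outside $\mathcal R\cup\mathcal C$, replace $g_{u-1},g_u$ by $2g_{u-1},g_u/2$. A path from $\mathcal R$ to $\mathcal C$ uses both of these edges or neither, so $\phi$ and $T_{\mathcal C,\mathcal R}$ are unchanged.

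In the remaining case, $\mathcal R$ and $\mathcal C$ partition the cycle and exactly one edge leads from $\mathcal R$ to $\mathcal C$. We may then take $\mathcal R=\{1,\dots,K\}$ and $\mathcal C=\{K+1,\dots,L\}$. Every path from $\mathcal R$ to $\mathcal C$ uses $g_K$ and avoids $g_L$. By (1), these two modules enter $T_{\mathcal C,\mathcal R}$ only through $g_K/(1-\phi)$. Keep the other modules and set
$$g_K'=\frac{g_K}{1+\varepsilon\phi},\qquad g_L'=(1+\varepsilon)g_L,\qquad\text{so that}\qquad 1-\phi'=\frac{1-\phi}{1+\varepsilon\phi}.$$
Then $g_K'/(1-\phi')=g_K/(1-\phi)$. Since $\phi$ is bounded on $|q|\ge1$, the function $1+\varepsilon\phi$ is invertible in $\mathcal S$ for small $\varepsilon>0$. Thus $G'$ is a different member of $\mathcal M$ with the same $T_{\mathcal C,\mathcal R}$. ∎

The two ways of finding $\phi$ come from [5] and [1], and the necessity of $\mathcal R\cup\mathcal C=\mathcal V$ is due to [5]. The last substitution is the familiar trade between a forward gain and a feedback gain; a matrix version appears in [8, Lemma 1]. Both substitutions preserve strict properness, so Theorem 2 also holds for the set of all strictly proper models in $\mathcal M$.

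**Remark 3.** Besides $\mathcal R\cup\mathcal C=\mathcal V$, Theorem 2 of [1] requires one of the following:

- (a) $|\mathcal R|=1$ and $\mathcal R\subset\mathcal C$;
- (b) $|\mathcal C|=1$ and $\mathcal C\subset\mathcal R$;
- (c) $|\mathcal R|,|\mathcal C|\ge2$, and two vertex-disjoint paths lead from $\mathcal R$ to $\mathcal C$.

Suppose first that $\mathcal R$ and $\mathcal C$ are disjoint. Each path from $\mathcal R$ to $\mathcal C$ contains an edge from $\mathcal R$ to $\mathcal C$, and distinct such edges are vertex-disjoint. So (c) is equivalent to condition 2, and the two theorems agree.

If the sets intersect, the network is identifiable. Two common vertices give (c). With a single common vertex $u$, conditions (a)–(c) all fail exactly when $|\mathcal R|,|\mathcal C|\ge2$ and every path from $\mathcal R$ to $\mathcal C$ meets $u$. The latter means that, on the chain obtained by removing $u$, all measured vertices precede all excited ones. Up to rotation, these patterns are
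$$\mathcal R=\{1,\dots,K\},\qquad\mathcal C=\{K,\dots,L\},\qquad 1<K<L.\tag{2}$$
Our Theorem 2 therefore proves the statement in [1] for every pattern outside (2), and shows that it fails on (2).

**Example 2.** Take $L=3$, $\mathcal R=\{1,2\}$ and $\mathcal C=\{2,3\}$. Every path from $\mathcal R$ to $\mathcal C$ meets vertex $2$, so (a)–(c) fail. Nevertheless,
$$g_1=\frac{T_{21}}{T_{22}},\qquad g_2=\frac{T_{32}}{T_{22}},\qquad g_3=\frac{1-T_{22}^{-1}}{g_1g_2}.$$

## V. Conclusion

For the set of all proper and stable models, the counting condition of [1] holds whenever the deletions are sound, and minimal critical submatrices guarantee soundness. The proof needs only an underdetermined linear system and the local solvability of a differential equation. For circular networks, formula (1) either recovers all the modules or exhibits a second model with the same input-output behaviour.

## References

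[1] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," arXiv:2105.03187, May 2021. Journal version: *IEEE Trans. Autom. Control*, vol. 68, no. 11, pp. 6820–6827, 2023.

[2] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, pp. 247–258, 2018.

[3] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, no. 6, pp. 2240–2253, 2019.

[4] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," arXiv:1807.09141, 2018.

[5] A. S. Bazanella, M. Gevers, and J. M. Hendrickx, "Network identification with partial excitation and measurement," in *Proc. 58th IEEE Conf. Decision and Control*, 2019, pp. 5500–5506.

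[6] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," in *Proc. 59th IEEE Conf. Decision and Control*, 2020, pp. 4342–4347.

[7] A. Hansson, J. V. Galvão da Mata, and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[8] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[9] E. Mapurunga, M. Gevers, and A. S. Bazanella, "Necessary and sufficient conditions for the identifiability of isolated loops," *IEEE Control Syst. Lett.*, vol. 6, pp. 2276–2281, 2022.

[10] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, no. 1, pp. 33–40, 1991.
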